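# Minimax Rates for Decoding Rewards in Entropy-Regularized Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately the set of rewards that explain equilibrium play can be recovered in an entropy-regularized zero-sum Markov game with $d$ linear features. For $T$ episodes, $S$ states and action sets of sizes $m$ and $n$, Liao et al. (2026a) obtain a Hausdorff error of order $S(m+n)/\sqrt T$, provided that every state is visited often. We replace the factor $S(m+n)$ by $\sqrt{\min\{d,\log(Smn)\}}$ and drop the visitation condition, so the state space may be infinite. Our bound hides only a universal constant. Matching lower bounds identify the dependence on the dimension, horizon, confidence level, regularization and conditioning. They also show that the rate degrades to $T^{-1/4}$ when the feasible parameters are confined to the boundary of the parameter ball. The estimator combines an online Newton method with one debiased $d\times d$ linear system and involves no non-convex optimization.

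## 1 Introduction

An observer of two competing agents sees their actions but not their payoffs. Inverse game theory asks which payoffs could have produced those actions. Many payoffs usually fit, so the natural target is the whole *feasible reward set*, with error measured in the Hausdorff distance (Metelli et al., 2023).

Liao et al. (2026a) formulated this problem for linear zero-sum Markov games in which the players follow the quantal response equilibrium (QRE) of McKelvey and Palfrey (1995). Their main theorem (their Section 3.3) assumes that each state has probability at least $C>0$ at each of the $H$ steps. With high probability, it bounds the error in the uniform metric by a problem-dependent multiple of

$$
\frac1{\sqrt T}\Big(\sqrt{S(m+n)\log\tfrac{HS}{\delta}}\,\big(\sqrt{S(m+n)}+\log T\big)+\big(\sqrt{Sd}+\sqrt{d\log T}\big)\log(mn)\Big).\tag{1.1}
$$

A second theorem (their Section 3.4) replaces the visitation condition by a known softmax-linear model for the policies. It uses a weaker, state-averaged metric, and its bound still contains $m^{7/4}+n^{7/4}+\sqrt{Sd}$.

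Three obstacles stand in the way of a sharp rate.

1. In a large state space no state repeats, so policies cannot be estimated by counting. The likelihood in the payoff parameter need not be concave either, because each player responds to the other.
2. Errors in the estimated policies enter the identifying equations at first order.
3. The unidentified directions depend on the equilibrium and must themselves be learned.

### 1.1 Motivating Applications

**Pricing.** Competing sellers react to inventories, costs and demand signals. These variables are nearly continuous, so no lower bound on the probability of each state is realistic.

**Network defense.** The numbers of configurations and of attacks grow exponentially with the size of a network, while the payoffs may depend on a few features. A useful guarantee must then be at most logarithmic in $S$, $m$ and $n$.

### 1.2 Major Contributions

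- **Equilibrium estimation.** We give an observable direction whose mean inner product with the parameter error is exactly a symmetrized Kullback–Leibler divergence between equilibria (Lemma 2.3). It yields an online estimator of the QRE with rate $d\log T/T$, without a coverage condition or a separate policy model (Theorem 2.4).

- **Reward recovery.** We construct a debiased estimator of the feasible set (Theorems 2.5 and 3.3). If the quantities treated as constants in (1.1) are held fixed, its error in the uniform metric is
$$
O\Big(\sqrt{\big(\min\{d,\log(Smn)\}+\log(H/\delta)\big)/T}\Big).
$$

- **Optimality.** We make those constants explicit and show that each term of the resulting bound is necessary, up to a universal factor, in the parameter range of Theorem 4.1.

### 1.3 Related Work

**Inverse game theory.** The model, the target set, the metric and the linear description of feasible parameters are those of Liao et al. (2026a). Virk et al. (2025) allow an unknown temperature. Liao et al. (2026b) treat mean-field games, obtain Hausdorff bounds under strict feasibility, and prove that the exponent of the sample size is optimal there. Barbara et al. (2026) find minimax rates for unstructured bimatrix games under exact or approximate Nash play, where polynomial dependence on the number of actions is unavoidable. Freihaut and Ramponi (2024) study feasible rewards with several agents. Ling et al. (2018) fit payoffs by differentiating through the QRE, and Goktas et al. (2024) fit them by minimizing exploitability. Viano et al. (2026) study imitation in linear Markov games. The recent preprints of Bergerault et al. (2026) and Liu and Lin (2026) concern reward learning and payoff identification in games; we have not examined their full texts and make no comparison with them.

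**Single-agent reward learning.** Lazzati et al. (2024) show that, without regularization, linear structure does not suffice to learn the feasible set efficiently in large state spaces. With entropy regularization, Schlaginhaufen and Kamgarpour (2026) obtain nearly optimal parameter rates on general state spaces without uniform coverage. Their empirical loss is convex, and their unidentified subspace does not depend on the parameter. Neither property is available in our setting.

**Estimation techniques.** Our first stage uses the online Newton step of Hazan et al. (2007). Replacing the gradient of a non-convex loss by a better-behaved vector field follows the idea of Kakade et al. (2011) and Juditsky and Nemirovski (2019). The cancellation in Lemma 2.3 is the one that makes regularized zero-sum games monotone, as used by Cen et al. (2021). Estimating policies first and payoffs second goes back to Hotz and Miller (1993) and, for games, Aguirregabiria and Mira (2007). Our second stage is a Neyman-orthogonal moment equation with sample splitting (Chernozhukov et al., 2018). Semenova (2018) and Adusumilli and Eckardt (2019) use such corrections for dynamic discrete choice. The regression for the transitions is standard (Jin et al., 2020).

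**Paper Organization.** Section 2 treats matrix games and Section 3 treats Markov games. Section 4 gives the lower bounds, and Section 5 concludes. The appendices contain the proofs.

**Notations.** The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants only, and $C_0$ is a sufficiently large universal constant. We write $\|\cdot\|$ for the Euclidean and operator norms, $B(R)$ for the closed ball of radius $R$ about the origin, and $A^\dagger$ for the pseudoinverse. We set $\|u\|_A^2=u^\top Au$ and $a\wedge b=\min\{a,b\}$. The Hausdorff distance induced by a seminorm is $d_H(\cdot,\cdot\,;\|\cdot\|)$.

For distributions $p,q$ on a finite set, let $J(p,q)=\mathrm{KL}(p\|q)+\mathrm{KL}(q\|p)$. Pinsker's inequality and the bound $(x-y)\log(x/y)\ge4(\sqrt x-\sqrt y)^2$ give
$$
J(p,q)\ge\|p-q\|_1^2,\qquad J(p,q)\ge4\|\sqrt p-\sqrt q\|^2.\tag{1.2}
$$

## 2 Entropy-Regularized Zero-Sum Matrix Games

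We let the payoff matrix depend on a random observed state. This covers a single matrix game as well as one step of a Markov game.

### 2.1 Problem Formulation

Let $\rho$ be an unknown distribution on a measurable space $\mathcal S$ with $S\le\infty$ elements. The action sets are $\mathcal A=[m]$ and $\mathcal B=[n]$. For a known measurable map $\phi:\mathcal S\times\mathcal A\times\mathcal B\to\mathbb R^d$, let $Q_\theta(s)$ be the matrix with entries $\phi(s,a,b)^\top\theta$. Given $\eta>0$, define
$$
V_\theta(s)=\max_\mu\min_\nu\ \mu^\top Q_\theta(s)\nu+\eta^{-1}\mathcal H(\mu)-\eta^{-1}\mathcal H(\nu),
$$
where $\mathcal H$ is the Shannon entropy. The saddle point $(\mu_\theta(s),\nu_\theta(s))$ is the QRE. It is the unique solution of
$$
\mu\propto\exp\big(\eta Q_\theta(s)\nu\big),\qquad\nu\propto\exp\big(-\eta Q_\theta(s)^\top\mu\big).\tag{2.1}
$$

**Assumption 2.1 (Linear payoffs).** We have $\|\phi\|\le1$, and the true payoff is $Q_{\theta^*}$ for some $\theta^*\in B(R)$.

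The learner knows $\eta$ and $R$. It observes $T$ independent triples $(s^t,a^t,b^t)$ with $s^t\sim\rho$ and $(a^t,b^t)\sim\mu^*(s^t)\otimes\nu^*(s^t)$, where $(\mu^*,\nu^*)=(\mu_{\theta^*},\nu_{\theta^*})$. A distribution in place of an action denotes an average, as in $\phi(s,a,\nu)=\sum_b\nu(b)\phi(s,a,b)$. We put
$$
\beta=1+\eta R,\qquad\bar R=R+\eta^{-1},\qquad\chi=\eta R+(\eta R)^{-1},\qquad\|v\|_\phi=\sup_{s,a,b}|\phi(s,a,b)^\top v|.
$$
Throughout, $M\le\infty$ is an upper bound on $Smn$.

### 2.2 Partial Identifiability

Let $\mathcal L$ be the set of $\theta\in\mathbb R^d$ whose QRE equals $(\mu^*,\nu^*)$ $\rho$-almost surely. The *feasible set* is $\Theta=\mathcal L\cap B(R)$. Define
$$
G(s;\mu,\nu)=\operatorname{Cov}_{a\sim\mu}\phi(s,a,\nu)+\operatorname{Cov}_{b\sim\nu}\phi(s,\mu,b),\qquad\Sigma=\mathbb E_\rho\,G\big(s;\mu^*(s),\nu^*(s)\big),
$$
and let $\mathcal K=\ker\Sigma$. The next statement is the linear characterization of Liao et al. (2026a) in covariance form.

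**Proposition 2.2 (Shape of the feasible set).** We have $\mathcal L=\theta^*+\mathcal K$, and one $\rho$-null set serves for all $\theta\in\mathcal L$. If $\theta^\circ$ is the point of $\mathcal L$ of least norm and $w=(R^2-\|\theta^\circ\|^2)^{1/2}$, then
$$
\Theta=\theta^\circ+\big(\mathcal K\cap B(w)\big).
$$

*Proof.* By (2.1), $\theta$ and $\theta^*$ have the same QRE at $s$ exactly when $Q_{\theta-\theta^*}(s)\nu^*$ and $Q_{\theta-\theta^*}(s)^\top\mu^*$ are constant vectors. The policies have full support, so this means $\theta-\theta^*\in\ker G(s;\mu^*,\nu^*)$. This holds almost surely exactly when $\theta-\theta^*\in\mathcal K$. A basis of $\mathcal K$ gives a common null set. The last claim follows from $\theta^\circ\perp\mathcal K$. ∎

We call $w$ the *radius* of $\Theta$. We write $k=\operatorname{rank}\Sigma$ and let $\sigma\in(0,1]$ be any lower bound on the nonzero eigenvalues of $\Sigma$.

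### 2.3 QRE Estimation

Given a candidate $\theta$, let each of its two equilibrium strategies play against the observed action of the opponent. The difference of the resulting features is
$$
g(\theta;s,a,b)=\phi\big(s,\mu_\theta(s),b\big)-\phi\big(s,a,\nu_\theta(s)\big).
$$
For $n=1$ this is the feature-matching gradient of Ziebart et al. (2008). Write
$$
J(\theta;s)=J\big(\mu_\theta(s),\mu^*(s)\big)+J\big(\nu_\theta(s),\nu^*(s)\big).
$$

**Lemma 2.3 (Divergence identity).** Fix $s$ and $\theta\in B(R)$. Draw $(a,b)\sim\mu^*(s)\otimes\nu^*(s)$, and let $Y=\eta\langle g(\theta;s,a,b),\theta-\theta^*\rangle$. Then
$$
|Y|\le4\eta R,\qquad\mathbb EY=J(\theta;s),\qquad\mathbb EY^2\le4\beta^2J(\theta;s).
$$

The proof is in Appendix A.1.

Thus $-g$ points toward $\theta^*$ on average, and its noise in that direction vanishes as the equilibria approach each other. Let $N=\lfloor T/2\rfloor$, $\vartheta_1=0$ and $\Gamma_0=R^{-2}I$. For $t\in[N]$, set
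$$
g_t=\frac{\eta\,g(\vartheta_t;s^t,a^t,b^t)}{24\beta^2},\qquad\Gamma_t=\Gamma_{t-1}+g_tg_t^\top,\qquad\vartheta_{t+1}=\operatorname*{argmin}_{\theta\in B(R)}\big\|\theta-\vartheta_t+\Gamma_t^{-1}g_t\big\|_{\Gamma_t}.\tag{2.2}
$$

**Theorem 2.4 (Convergence of the QRE estimate).** Under Assumption 2.1, with probability at least $1-\delta$,
$$
\frac1N\sum_{t=1}^N\mathbb E_{s\sim\rho}J(\vartheta_t;s)\le\frac{24\beta^2\big(1+d\log(1+N)+\log(1/\delta)\big)}N.
$$

The proof is in Appendix A.2.

By convexity, the averaged policies obey the same bound. Linear payoffs alone therefore make the equilibrium learnable at a rate free of $S$, $m$ and $n$.

### 2.4 Learning the Feasible Set

We pair the $t$-th iterate with the fresh observation $(s,a,b)=(s^{N+t},a^{N+t},b^{N+t})$. Let $(\mu,\nu)$ be the QRE of $Q_{\vartheta_t}(s)$. Define the centered features
$$
z^A_t(a')=\phi(s,a',\nu)-\phi(s,\mu,\nu),\qquad z^B_t(b')=\phi(s,\mu,b')-\phi(s,\mu,\nu),
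$$
and set
$$
\begin{aligned}
G_t&=G(s;\mu,\nu),\\
X_t&=\sum_{a'}\mu(a')z^A_t(a')\phi(s,a',b)^\top+\sum_{b'}\nu(b')z^B_t(b')\phi(s,a,b')^\top,\\
y_t&=G_t\vartheta_t+\eta^{-1}\big(z^A_t(a)-z^B_t(b)\big).
\end{aligned}\tag{2.3}
$$
Let $\widehat G$, $\widehat X$ and $\widehat y$ be the averages over $t\in[N]$. The last term of $y_t$ removes the first-order error of the first stage. As a result, every $\theta\in\mathcal L$ satisfies $\widehat X\theta=\widehat y$ up to centered noise and a bias controlled by $J$.

> **Algorithm 1: Learning the feasible parameters**
>
> *Input:* $T$ triples, $\phi$, $\eta$, $R$, $\delta$.
>
> 1. Run (2.2) on the first $N$ triples.
> 2. Form $\widehat G,\widehat X,\widehat y$ from the next $N$ triples by (2.3).
> 3. Set $\ell=1+d\log(1+N)+\log(4/\delta)$ and $\tau=200\beta^2\ell/N$. Obtain $W$ from $\widehat G$ by inverting the eigenvalues greater than $\tau$ and setting the others to zero.
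> 4. Set $A=W\widehat X$, $\ \widehat\theta^\circ=A^\dagger W\widehat y$ and $\widehat w=(R^2-\|\widehat\theta^\circ\|^2)_+^{1/2}$.
> 5. Return $\widehat\Theta=\widehat\theta^\circ+\big(\ker A\cap B(\widehat w)\big)$.

The algorithm does not need to know $k$, $\sigma$ or $w$. Its error involves the function
$$
\omega_w(\varepsilon)=\min\big\{R\varepsilon/w,\ \sqrt{R\varepsilon}\big\},\qquad\omega_0(\varepsilon)=\sqrt{R\varepsilon}.
$$

**Theorem 2.5 (Convergence of the estimated set).** Let Assumption 2.1 hold, let $\delta\le1/4$, and put $L=\log(1/\delta)$ and $\varepsilon=\bar R\sqrt{L/(\sigma T)}$. Suppose that $T\ge C_0\chi^2(d\log T+L)^2/\sigma$. With probability at least $1-\delta$, we have $\widehat\Theta\subseteq B(2R)$ and
$$
d_H(\Theta,\widehat\Theta;\|\cdot\|)\lesssim\bar R\sqrt{\frac k{\sigma T}}+\omega_w(\varepsilon),\qquad
d_H(\Theta,\widehat\Theta;\|\cdot\|_\phi)\lesssim\bar R\sqrt{\frac{k\wedge\log M}{\sigma T}}+\omega_w(\varepsilon).
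$$

The proof is in Appendix A.3.

The first term in each bound is the cost of locating the affine space $\mathcal L$. The second is the cost of estimating the radius, and it carries no dimension factor. For a single matrix game $k\le d\wedge(m+n-2)$, whereas the Euclidean bound of Liao et al. (2026a) has $m^2+n^2$ in place of $k$.

## 3 Entropy-Regularized Zero-Sum Markov Games

### 3.1 Background and Problem Formulation

Consider a game with horizon $H$, discount factor $\gamma\in(0,1]$, rewards $r_h$ and transition kernels $\mathbb P_h$. Set $V^*_{H+1}=0$ and $Q^*_h=r_h+\gamma\mathbb P_hV^*_{h+1}$. Let $V^*_h(s)$ and $(\mu^*_h(s),\nu^*_h(s))$ be the regularized value and the QRE of the matrix $Q^*_h(s)$. The learner sees the states and actions of $T$ independent episodes played with these policies. It does not see the rewards and does not know the kernels.

**Assumption 3.1 (Linear Markov game).** We have $\|\phi\|\le1$. For each $h$, there are a vector $\pi_h$ of finite signed measures and a point $\theta_h^*\in B(R)$ such that $\mathbb P_h(\cdot|s,a,b)=\phi(s,a,b)^\top\pi_h(\cdot)$ and $Q^*_h=Q_{\theta^*_h}$.

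This is the linearity assumption of Liao et al. (2026a), without their normalizations of $r_h$ and $\pi_h$.

Let $\rho_h$ be the law of $s_h$. The step-$h$ data follow the model of Section 2 with $\rho=\rho_h$ and $\theta^*=\theta_h^*$. This defines $\Theta_h$, $\Sigma_h$ and the radius $w_h$. We also set $\Psi_h=\mathbb E[\phi(s_h,a_h,b_h)\phi(s_h,a_h,b_h)^\top]$.

Since $\phi^\top\pi_h(\mathcal S)\equiv1$, the nonzero vector $\pi_h(\mathcal S)$ lies in $\ker\Sigma_h$. Hence $\Sigma_h$ is singular in every linear Markov game, and a theory for these games must allow rank deficiency.

**Definition 3.2 (Feasible rewards and uniform metric).** The feasible reward set is
$$
\mathcal R=\Big\{\big(Q_{\theta_h}-\gamma\mathbb P_hV_{\theta_{h+1}}\big)_{h\in[H]}:\ \theta_h\in\Theta_h\text{ for all }h\Big\},
$$
where the second term is omitted for $h=H$. The metric is $D(r,r')=\sup_{h,s,a,b}|r_h-r'_h|(s,a,b)$. We also write $D$ for the induced Hausdorff distance.

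When every state has positive probability, these are the set and the metric in (1.1).

### 3.2 Learning Reward Functions from Actions

Write $\phi_h^t=\phi(s_h^t,a_h^t,b_h^t)$ and $\Lambda_h=T^{-1}\sum_t\phi_h^t\phi_h^{t\top}$. We estimate the kernel by least squares:
$$
\widehat{\mathbb P}_hf(s,a,b)=\phi(s,a,b)^\top\Lambda_h^\dagger\,\frac1T\sum_{t=1}^T\phi_h^t\,f(s_{h+1}^t).\tag{3.1}
$$

> **Algorithm 2: Learning the feasible rewards**
>
> 1. For each $h$, run Algorithm 1 on the step-$h$ data with confidence parameter $\delta/(2H)$. Call the output $\widehat\Theta_h$.
> 2. For each $h<H$, form $\widehat{\mathbb P}_h$ by (3.1).
> 3. Return the set $\widehat{\mathcal R}$ given by Definition 3.2 with $\widehat\Theta_h,\widehat{\mathbb P}_h$ in place of $\Theta_h,\mathbb P_h$.

Each step $h$ requires at most $T$ regularized matrix games, $N$ projections onto a ball, and linear algebra in dimension $d$. Evaluating a chosen element of $\widehat{\mathcal R}$ takes $T$ more matrix games per step. The state space is never enumerated. Regularized matrix games can be solved at a linear rate (Cen et al., 2021), and our analysis treats their solutions as exact.

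### 3.3 Theoretical Guarantees

Fix $d,H,R,\eta,\gamma$. For $\sigma,\lambda\in(0,1]$, let $\mathfrak G(k,\sigma,\lambda,w,M)$ be the class of games that satisfy Assumption 3.1, have $Smn\le M$, and satisfy for every $h$:

- $\Sigma_h$ has rank at most $k$, and its nonzero eigenvalues are at least $\sigma$;
- $\Psi_h\succeq\lambda I$;
- $w_h\ge w$.

Every linear Markov game with nonsingular matrices $\Psi_h$ belongs to such a class. Both reward recovery theorems of Liao et al. (2026a) assume this nonsingularity.

**Theorem 3.3 (Sample complexity of the feasible reward set).** Let $\delta\le1/4$ and $L=\log(H/\delta)$. Suppose that
$$
T\ge C_0\max\Big\{\frac{\chi^2(d\log T+L)^2}\sigma,\ \frac{d\log T+L}\lambda\Big\}.\tag{3.2}
$$
For every game in $\mathfrak G(k,\sigma,\lambda,w,M)$, Algorithm 2 satisfies $D(\mathcal R,\widehat{\mathcal R})\lesssim\mathcal E$ with probability at least $1-\delta$, where
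$$
\mathcal E=\bar R\sqrt{\frac{k\wedge\log M}{\sigma T}}+\omega_w\Big(\bar R\sqrt{\frac L{\sigma T}}\Big)+\gamma R\sqrt{\frac{(d\wedge\log M)+L}{\lambda T}}.\tag{3.3}
$$

The proof is in Appendix B.

**Comparison with (1.1).** The constant in (1.1) already depends on $R$, $\eta$ and $\lambda$, and its derivation requires $w_h>0$. The parameter $\sigma$ introduces no new cost either. To see this, let $\mathbf X_h$ be the coefficient matrix of Liao et al. (2026a). Its rows are the vectors $\phi(s,a,\nu_h^*)-\phi(s,1,\nu_h^*)$ and $\phi(s,\mu_h^*,b)-\phi(s,\mu_h^*,1)$. Let $\xi$ be the least equilibrium action probability.

The formula $\operatorname{Var}_\mu f=\sum_{a<a'}\mu(a)\mu(a')(f(a)-f(a'))^2$ gives $\Sigma_h\succeq C\xi^2\mathbf X_h^\top\mathbf X_h$ under their visitation condition. The two matrices have the same kernel, so
$$
\|\Sigma_h^\dagger\|^{1/2}\le\|\mathbf X_h^\dagger\|\big/\big(\xi\sqrt C\big).
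$$
The right side is a factor absorbed into the constant of (1.1). Theorem 3.3 thus reduces the remaining factor $S(m+n)$ to at most $\sqrt{d\wedge\log(Smn)}$. The uniform metric dominates the state-averaged one, so the theorem also applies in the setting of their second result, with no policy model.

**Two differences.** Condition (3.2) does not involve $S$, $m$, $n$, $C$ or $\xi$, but in general it is not comparable with their sample size condition. Also, $\widehat\Theta_h$ need not contain $\Theta_h$. If $\sigma$ and $\lambda$ are known, enlarging $\widehat{\mathcal R}$ by the error bound gives a confidence set for $\mathcal R$.

## 4 Minimax Lower Bounds

In this section an estimator may use $\phi$ and all parameters of the class.

**Theorem 4.1 (Optimality).** Let $d\ge4$, $2\le k\le d$, $H\ge2$, $16d\le M\le\infty$, $\delta\le1/4$ and $L=\log(H/\delta)$. Suppose that
$$
\sigma\le\frac1{6k},\qquad\lambda\le\frac1{16d},\qquad0\le w\le\frac R2,\qquad T\ge C_0\max\Big\{\frac{\chi^2(k+L)}\sigma,\frac{d+L}\lambda\Big\},
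$$
and that
$$
w\ge R/4\quad\text{or}\quad\sigma\le1/(64\beta^2).\tag{4.1}
$$
There is a universal $c>0$ such that, for every estimator $\widetilde{\mathcal R}$, some game in $\mathfrak G(k,\sigma,\lambda,w,M)$ satisfies
$$
\Pr\big(D(\mathcal R,\widetilde{\mathcal R})\ge c\,\mathcal E\big)>\delta.
$$
This game has $m=n=2$ and finitely many states, each of positive probability. Without (4.1), the conclusion holds with $\omega_w$ replaced by the identity in (3.3).

The proof is in Appendix C.

In this range, and under (3.2), the minimax error is therefore $\mathcal E$ up to a universal factor. We note three points.

- *The cost of an opponent.* The scale of the error is $\bar R=R+\eta^{-1}$. The part $\eta^{-1}$ comes from inverting a softmax. The part $R$ arises because uncertainty about one player's strategy tilts the constraints imposed by the other player.

- *The boundary effect.* For $w\asymp R$ the rate is $T^{-1/2}$. For $w=0$ it is $T^{-1/4}$. No $T^{-1/2}$ bound can have a constant that is uniform in the radius.

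- *The parameter range.* The restrictions on $\sigma k$ and $\lambda d$ reflect $\operatorname{tr}\Sigma_h\le2$ and $\operatorname{tr}\Psi_h\le1$. Condition (4.1) has a similar source. By (2.1),
$$
\sigma\eta^2\|\theta^\circ\|^2\le\eta^2\|\theta^\circ\|_\Sigma^2=\mathbb E\big[\operatorname{Var}_{\mu^*}\log\mu^*+\operatorname{Var}_{\nu^*}\log\nu^*\big],
$$
and the right side is below $3$ when $m=n=2$. With two actions, a radius below $R/4$ is thus possible only if $\sigma\lesssim\beta^{-2}$.

## 5 Conclusion

The feasible reward set of a linear entropy-regularized zero-sum Markov game can be learned without visiting every state. The error depends on $S$, $m$ and $n$ only through $\min\{d,\log(Smn)\}$, and we have determined its minimax order.

Some questions remain open. We do not claim that the sample size condition (3.2) is optimal, and the middle term of (3.3) is shown to be necessary only under (4.1). The bounds are worst-case over a class, so an instance-optimal theory would refine them. Lemma 2.3 uses the zero-sum structure, and general-sum games would need another first stage.

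## Appendix A Proofs for Matrix Games

### A.1 Proof of Lemma 2.3

Drop $s$, and write $Q,\mu,\nu$ for $Q_\theta,\mu_\theta,\nu_\theta$ and $Q^*$ for $Q_{\theta^*}$. Since $\|g\|\le2$ and $\|\theta-\theta^*\|\le2R$, we have $|Y|\le4\eta R$.

**The mean.** By (2.1), the following identities hold up to constant vectors:
$$
\log\frac\mu{\mu^*}=\eta(Q\nu-Q^*\nu^*),\qquad\log\frac\nu{\nu^*}=-\eta(Q^\top\mu-Q^{*\top}\mu^*).\tag{A.1}
$$
Pair them with $\mu-\mu^*$ and $\nu-\nu^*$ respectively, and add. The terms $\mu^\top Q\nu$ and $\mu^{*\top}Q^*\nu^*$ cancel, leaving
$$
J(\theta;s)=\eta\big[\mu^\top(Q-Q^*)\nu^*-\mu^{*\top}(Q-Q^*)\nu\big]=\mathbb EY.
$$
In particular $J(\theta;s)\le4\eta R$.

**The second moment.** The variable $Y$ is the difference of the independent variables $\eta[(Q-Q^*)^\top\mu]_b$ and $\eta[(Q-Q^*)\nu]_a$. Let $f=\log(\mu/\mu^*)$. By (A.1), up to a constant vector,
$$
\eta(Q-Q^*)\nu=f-\eta Q^*(\nu-\nu^*).
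$$
The oscillation of $f$ is at most $4\eta R$, and $\min f\le0\le\max f$. Hence $|f|\le4\eta R$. The inequality $x^2\le(1+|x|)\,x(e^x-1)$ now gives $\mathbb E_{\mu^*}f^2\le(1+4\eta R)J(\mu,\mu^*)$. Together with (1.2), this yields
$$
\operatorname{Var}_{\mu^*}\big(\eta(Q-Q^*)\nu\big)\le2(1+4\eta R)J(\mu,\mu^*)+2\eta^2R^2J(\nu,\nu^*).
$$
The same bound holds with the players exchanged. Adding both bounds and $(\mathbb EY)^2\le4\eta R\,J(\theta;s)$, we get
$$
\mathbb EY^2\le(2+12\eta R+2\eta^2R^2)J(\theta;s)\le4\beta^2J(\theta;s).\qquad∎
$$

### A.2 Proof of Theorem 2.4

Let $\Delta_t=\vartheta_t-\theta^*$ and $Y_t=g_t^\top\Delta_t$. Projection onto $B(R)$ in the norm $\|\cdot\|_{\Gamma_t}$ does not increase the distance to $\theta^*$ in that norm. Therefore
$$
\|\Delta_{t+1}\|_{\Gamma_t}^2\le\|\Delta_t\|_{\Gamma_{t-1}}^2+Y_t^2-2Y_t+g_t^\top\Gamma_t^{-1}g_t.
$$
Also,
$$
g_t^\top\Gamma_t^{-1}g_t=1-\frac{\det\Gamma_{t-1}}{\det\Gamma_t}\le\log\frac{\det\Gamma_t}{\det\Gamma_{t-1}}.
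$$
Put $Z_t=2Y_t-Y_t^2$. Since $R\|g_t\|\le1$ and $\|\Delta_1\|_{\Gamma_0}\le1$, summing over $t$ gives
$$
\sum_{t=1}^NZ_t\le1+d\log(1+N).\tag{A.2}
$$

We have $|Y_t|\le4\eta R/(24\beta^2)\le1/24$, so $|Z_t|\le1$ and $Z_t^2\le5Y_t^2$. It follows that
$$
e^{-Z_t}\le1-Z_t+Z_t^2\le1-2Y_t+6Y_t^2.
$$
Let $j_t=\mathbb E_\rho J(\vartheta_t;s)/(24\beta^2)$. Conditionally on the first $t-1$ observations, Lemma 2.3 gives $\mathbb EY_t=j_t$ and $6\,\mathbb EY_t^2\le j_t$. The conditional mean of $e^{-Z_t}$ is thus at most $e^{-j_t}$, and $\mathbb E\exp\sum_t(j_t-Z_t)\le1$.

By Markov's inequality, $\sum_tj_t\le\sum_tZ_t+\log(1/\delta)$ with probability at least $1-\delta$. Combining this with (A.2) proves the theorem. ∎

### A.3 Proof of Theorem 2.5

Put $\zeta=\sqrt{\ell/(\sigma N)}$ and $\zeta_0=\sqrt{L/(\sigma N)}$, so that $\varepsilon\asymp\bar R\zeta_0$. The definitions and the sample size condition give
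$$
\beta\le2\chi,\qquad\bar R\le2\chi R,\qquad\chi\zeta\le c_0,\qquad\chi\zeta^2\le\zeta_0\le\zeta,\tag{A.3}
$$
where $c_0$ can be made as small as we like by increasing $C_0$. In particular $\tau\le\sigma/25$ and $\varepsilon\le R$. The latter implies $\varepsilon\le\omega_w(\varepsilon)$.

**Step I: Conditioning.** Let $J_t=J(\vartheta_t;s^{N+t})$ and $\bar J=N^{-1}\sum_tJ_t$. Given the first $N$ triples, the $J_t$ are independent and lie in $[0,\beta^2]$. We use $e^x\le1+2x$ on $[0,1]$ and Markov's inequality. With probability at least $1-\delta/4$,
$$
\sum_tJ_t\le2\sum_t\mathbb E_\rho J(\vartheta_t;s)+\beta^2\log(4/\delta).
$$
Apply Theorem 2.4 at level $\delta/4$. Then, with probability at least $1-\delta/2$,
$$
\bar J\le49\beta^2\ell/N\le\tau/4.\tag{A.4}
$$

Let $G_t^*=G(s^{N+t};\mu^*,\nu^*)$ and $\Sigma_N=N^{-1}\sum_tG^*_t$. Almost surely each $G_t^*$ vanishes on $\mathcal K$, and $0\preceq G_t^*\preceq2I$. By Lemma D.2, $\Sigma_N\succeq(\sigma/2)I$ on $\mathcal K^\perp$, except with probability $de^{-\sigma N/16}\le\delta/4$.

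From now on we condition on the first $N$ triples and on $s^{N+1},\dots,s^{2N}$, and we assume that these events hold. The matrices $\widehat G$ and $W$ are then fixed, and the pairs $(X_t,y_t)$ are independent.

**Step II: Recovering the rank.** Let $\operatorname{sd}$ denote standard deviation, so that $\operatorname{sd}_pf=\min_c\|\sqrt p\,(f-c)\|$. The triangle inequality and (1.2) give
$$
|\operatorname{sd}_pf-\operatorname{sd}_qf|\le2\|f\|_\infty\|\sqrt p-\sqrt q\|\le\|f\|_\infty\sqrt{J(p,q)}.\tag{A.5}
$$
For a unit vector $u$, the number $\|u\|_{G_t}$ is the Euclidean length of the pair
$$
\big(\operatorname{sd}_\mu u^\top\phi(s,\cdot,\nu),\ \operatorname{sd}_\nu u^\top\phi(s,\mu,\cdot)\big).
$$
Replace $(\mu,\nu)$ by $(\mu^*,\nu^*)$. The first entry changes by at most $\sqrt{J(\mu,\mu^*)}+\|\nu-\nu^*\|_1\le\sqrt{2J_t}$. The second entry obeys the same bound. Hence $\big|\|u\|_{G_t}-\|u\|_{G_t^*}\big|\le2\sqrt{J_t}$, and Minkowski's inequality gives
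$$
\big|\|u\|_{\widehat G}-\|u\|_{\Sigma_N}\big|\le2\sqrt{\bar J}\le\sqrt\tau.
$$
By the Courant–Fischer theorem, $d-k$ eigenvalues of $\widehat G$ are at most $\tau$. The other $k$ are at least $(\sqrt{\sigma/2}-\sqrt\tau)^2\ge\sigma/4>\tau$. Thus $\Pi=W\widehat G$ is an orthogonal projector of rank $k$, and
$$
\|W\|\le4/\sigma,\qquad\|Wu\|_{\widehat G}^2=u^\top Wu\le4/\sigma\quad\text{for }\|u\|\le1.\tag{A.6}
$$

**Step III: Bounding the bias.** Let $\bar X$ and $\bar y$ be the conditional means of $\widehat X$ and $\widehat y$. We have
$$
\mathbb EX_t=\sum_a\mu(a)z_t^A(a)\phi(s,a,\nu^*)^\top+\sum_b\nu(b)z_t^B(b)\phi(s,\mu^*,b)^\top.
$$
The functions $z_t^A$ and $z_t^B$ are centered under $\mu$ and $\nu$. By the proof of Proposition 2.2, it follows that $\bar Xv=0$ for all $v\in\mathcal K$.

Replacing $(\mu^*,\nu^*)$ by $(\mu,\nu)$ in the last display gives $G_t$. For $\|u\|,\|v\|\le1$, the Cauchy–Schwarz inequality and (1.2) therefore give
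$$
|u^\top W(\mathbb EX_t-G_t)v|\le\|Wu\|_{G_t}\sqrt{J_t}.
$$
Averaging over $t$ and using (A.4) and (A.6), we get
$$
\|W\bar X-\Pi\|\le2\sqrt{\bar J/\sigma}\lesssim\beta\zeta.\tag{A.7}
$$

Now let $\theta\in\mathcal L$. Applying (2.1) to $\theta$ and to $\vartheta_t$ gives
$$
\begin{aligned}
\eta\,\mathbb EX_t\theta&=\sum_a\mu(a)z_t^A(a)\log\mu^*(a)-\sum_b\nu(b)z_t^B(b)\log\nu^*(b),\\
\eta\,G_t\vartheta_t&=\sum_a\mu(a)z_t^A(a)\log\mu(a)-\sum_b\nu(b)z_t^B(b)\log\nu(b).
\end{aligned}
$$
Moreover, $\mathbb Ez_t^A(a^{N+t})=\sum_a(\mu^*-\mu)(a)z_t^A(a)$, and similarly for $z_t^B$. Therefore
$$
\eta\,\mathbb E[X_t\theta-y_t]=\sum_az_t^A(a)\Big[\mu\log\frac{\mu^*}\mu-\mu^*+\mu\Big](a)-\sum_bz_t^B(b)\Big[\nu\log\frac{\nu^*}\nu-\nu^*+\nu\Big](b).
$$
Both brackets are nonpositive. They sum to $-\mathrm{KL}(\mu\|\mu^*)$ and $-\mathrm{KL}(\nu\|\nu^*)$ respectively. Since $\|z_t^A\|,\|z_t^B\|\le2$, the right side has norm at most $2J_t$. By (A.3), (A.4) and (A.6),
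$$
\|W(\bar X\theta-\bar y)\|\le\frac{8\bar J}{\eta\sigma}\lesssim\bar R\beta\zeta^2\lesssim\varepsilon.\tag{A.8}
$$

**Step IV: Bounding the noise.** Define the random seminorm
$$
\mathcal N(u)=\|(\widehat X-\bar X)^\top Wu\|+\eta\,|u^\top W(\widehat y-\bar y)|.
$$
It depends on $u$ only through $\Pi u$. Fix $u$ with $\|u\|\le1$.

By (2.3) and the Cauchy–Schwarz inequality, $\|X_t^\top Wu\|\le\sqrt2\,\|Wu\|_{G_t}\le8/\sigma$. By (A.6), we also have $\sum_t\mathbb E\|X_t^\top Wu\|^2\le8N/\sigma$.

The random part of $\eta u^\top Wy_t$ is $u^\top W\big(z_t^A(a^{N+t})-z_t^B(b^{N+t})\big)$, which is at most $16/\sigma$ in absolute value. By (A.5), its variance is at most $2\|Wu\|_{G_t}^2+2\|Wu\|^2J_t$. These variances sum to at most $9N/\sigma$.

Lemma D.1(a) now shows that, for $1\le q\le\sigma N$,
$$
\mathcal N(u)\lesssim\sqrt{q/(\sigma N)}\quad\text{with probability at least }1-4e^{-q}.
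$$
We apply this bound to three collections of vectors:

- the single vector $\theta^\circ/R$;
- a $1/2$-net of the unit ball of $\operatorname{ran}\Pi$, which has at most $5^k$ points by Lemma D.3;
- all the feature vectors, in the case $\log M\le k$.

The required values of $q$ are $O(k+L)$, so they are at most $\sigma N$. With conditional probability at least $1-\delta/4$,
$$
\mathcal N(\theta^\circ/R)\lesssim\zeta_0,\qquad\sup_{\|u\|\le1}\mathcal N(u)\lesssim\sqrt{\frac{k+L}{\sigma N}}\lesssim\zeta,\qquad\sup_{s,a,b}\mathcal N(\phi(s,a,b))\lesssim\sqrt{\frac{(k\wedge\log M)+L}{\sigma N}}.\tag{A.9}
$$
When $\log M>k$, the third bound follows from the second.

Let $\psi(\theta)=A\theta-W\widehat y$ be the residual of the linear system. For $\|u\|\le1$, $\theta\in\Theta$ and $v\in\mathcal K$, Step III gives
$$
|u^\top\psi(\theta)|\lesssim\bar R\,\mathcal N(u)+\varepsilon,\qquad|u^\top Av|\le\mathcal N(u)\|v\|.\tag{A.10}
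$$

**Step V: Matching the two sets.** The rest of the proof is deterministic. By (A.7) and (A.9), $\alpha:=\|A-\Pi\|\lesssim\beta\zeta$, so we may assume $\alpha\le1/4$.

We have $\operatorname{ran}A\subseteq\operatorname{ran}\Pi$, and $\|A^\top y\|\ge\frac34\|y\|$ for $y\in\operatorname{ran}\Pi$. Hence $\operatorname{ran}A=\operatorname{ran}\Pi$ and $\|A^\dagger\|\le4/3$.

Take $y\in\operatorname{ran}\Pi$ and write $x=A^\dagger y=A^\top y'$, where $y'\in\operatorname{ran}\Pi$ and $\|y'\|\le\frac43\|x\|$. Then $\|\Pi x-y\|\le\alpha\|x\|$ and $\|x-\Pi x\|\le\|x-y'\|\le\alpha\|y'\|$. Consequently,
$$
\|A^\dagger y-y\|\le4\alpha\|y\|\quad\text{for }y\in\operatorname{ran}\Pi.\tag{A.11}
$$

*Directions.* Let $P=I-A^\dagger A$ be the orthogonal projector onto $\ker A$. For $v\in\mathcal K$, (A.9) and (A.10) give $\|v-Pv\|\le\frac43\|Av\|\lesssim\zeta\|v\|$. So $P$ is injective on $\mathcal K$. Both $\mathcal K$ and $\ker A$ have dimension $d-k$. The map
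$$
\iota(v)=\|v\|\,Pv/\|Pv\|,\qquad\iota(0)=0,
$$
is therefore a bijection between their unit balls. On the unit ball of $\mathcal K$, Pythagoras' theorem gives $\|\iota(v)-Pv\|\lesssim\zeta^2$. With (A.11) and (A.3), we obtain
$$
\|\iota(v)-v+Av\|\lesssim\beta\zeta^2\lesssim\zeta_0\quad\text{for }v\in\mathcal K\cap B(1).\tag{A.12}
$$

*Centers.* Recall that $\theta^\circ\perp\mathcal K$. By (A.12), (A.10) and the first bound in (A.9),
$$
\|P\theta^\circ\|=\sup_{v\in\mathcal K\cap B(1)}\langle\theta^\circ,\iota(v)\rangle\lesssim R\zeta_0\lesssim\varepsilon.
$$
Furthermore, $\widehat\theta^\circ-\theta^\circ=-A^\dagger\psi(\theta^\circ)-P\theta^\circ$ and $\|\psi(\theta^\circ)\|\lesssim\bar R\zeta$. So (A.11) gives
$$
\|\widehat\theta^\circ-\theta^\circ+\psi(\theta^\circ)\|\lesssim\bar R\beta\zeta^2+\varepsilon\lesssim\varepsilon.\tag{A.13}
$$
In particular $\|\widehat\theta^\circ-\theta^\circ\|\lesssim\bar R\zeta\le2c_0R$. For small $c_0$ this implies $\widehat\Theta\subseteq B(2R)$.

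*Radii.* By (A.13) and (A.10) with $u=\theta^\circ/R$, we have $|\langle\theta^\circ,\widehat\theta^\circ-\theta^\circ\rangle|\lesssim R\varepsilon$. By (A.3), we have $\|\widehat\theta^\circ-\theta^\circ\|^2\lesssim\bar R^2\zeta^2\lesssim R\varepsilon$. Hence $|\widehat w^2-w^2|\lesssim R\varepsilon$, and
$$
|\widehat w-w|\le\min\big\{|\widehat w^2-w^2|/w,\ |\widehat w^2-w^2|^{1/2}\big\}\lesssim\omega_w(\varepsilon).\tag{A.14}
$$

*Final bound.* Let $v$ range over $\mathcal K\cap B(1)$. Then $\theta=\theta^\circ+wv$ ranges over $\Theta$, and $\widehat\theta=\widehat\theta^\circ+\widehat w\,\iota(v)$ ranges over $\widehat\Theta$. These points satisfy
$$
\widehat\theta-\theta+\psi(\theta)=\big[\widehat\theta^\circ-\theta^\circ+\psi(\theta^\circ)\big]+(\widehat w-w)\iota(v)+w\big[\iota(v)-v+Av\big].
$$
By (A.12)–(A.14), the right side has Euclidean norm $O(\omega_w(\varepsilon))$. By (A.9) and (A.10),
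$$
\|\psi(\theta)\|\lesssim\bar R\sqrt{\frac k{\sigma T}}+\varepsilon,\qquad\|\psi(\theta)\|_\phi\lesssim\bar R\sqrt{\frac{k\wedge\log M}{\sigma T}}+\varepsilon.
$$
Both claims follow, since $\|\cdot\|_\phi\le\|\cdot\|$ and $\varepsilon\le\omega_w(\varepsilon)$. The failure probabilities add up to at most $\delta$. ∎

## Appendix B Proof of Theorem 3.3

Let $\mathcal E_0$ be the sum of the first two terms of (3.3). By Theorem 2.5, with probability at least $1-\delta/2$,
$$
\widehat\Theta_h\subseteq B(2R)\quad\text{and}\quad d_H(\Theta_h,\widehat\Theta_h;\|\cdot\|_\phi)\lesssim\mathcal E_0\quad\text{for all }h.\tag{B.1}
$$
The definition of the value gives
$$
\|V_\theta-V_{\theta'}\|_\infty\le\|\theta-\theta'\|_\phi,\qquad V_0\equiv\eta^{-1}\log(m/n).\tag{B.2}
$$
Fix $h<H$ and write $x^t=(s_h^t,a_h^t,b_h^t)$. Each of Steps I–III below fails with probability at most $\delta/(6H)$.

**Step I: The design.** By Lemma D.2 and (3.2), $\Lambda_h\succeq(\lambda/2)I$. Condition on $x^1,\dots,x^T$ and assume this event. The next states are then independent with laws $\mathbb P_h(\cdot|x^t)$. For bounded $f$, linearity of the kernel gives
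$$
(\widehat{\mathbb P}_h-\mathbb P_h)f=\phi^\top\Xi(f),\qquad\Xi(f)=\frac1T\sum_t\Lambda_h^{-1}\phi_h^t\big(f(s_{h+1}^t)-\mathbb P_hf(x^t)\big).
$$
The map $\Xi$ is linear and vanishes on constants. For $\|u\|\le1$, the weights $c_t(u)=u^\top\Lambda_h^{-1}\phi_h^t/T$ satisfy
$$
\sum_tc_t(u)^2=u^\top\Lambda_h^{-1}u/T\le2/(\lambda T).\tag{B.3}
$$
By the Cauchy–Schwarz inequality, it follows that $\|\Xi(f)\|\le2\sqrt{2/\lambda}\,\|f\|_\infty$.

**Step II: Feasible values.** All $\theta\in\Theta_{h+1}$ have the same QRE outside one $\rho_{h+1}$-null set. Outside this set, $V_\theta$ is affine in $\theta$:
$$
V_\theta-V_0=\big\langle F,\ (R,\ \theta-\theta^*_{h+1})\big\rangle,\qquad F(s)=\Big(\frac{V^*_{h+1}(s)-V_0}R,\ \phi\big(s,\mu^*_{h+1}(s),\nu^*_{h+1}(s)\big)\Big).
$$
Here $\|F\|\le\sqrt2$. Almost surely, the null set contains no $s_{h+1}^t$ and has measure zero under each $\mathbb P_h(\cdot|x^t)$. Therefore
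$$
\sup_{\theta\in\Theta_{h+1}}|u^\top\Xi(V_\theta)|\le3R\,\Big\|\sum_tc_t(u)\big(F(s_{h+1}^t)-\mathbb P_hF(x^t)\big)\Big\|.
$$
The right side is a seminorm in $u$. By Lemma D.1(b) and (B.3), for fixed $u$ it is $O(R\sqrt{q/(\lambda T)})$ with probability at least $1-2e^{-q}$. If $\log M\le d$, take a union bound over the feature vectors. Otherwise take it over a $1/2$-net of $B(1)$. In both cases,
$$
\sup_{\theta\in\Theta_{h+1}}\|(\widehat{\mathbb P}_h-\mathbb P_h)V_\theta\|_\infty\lesssim R\sqrt{\frac{(d\wedge\log M)+L}{\lambda T}}.\tag{B.4}
$$

**Step III: Increments.** Take an $(R/T)$-net of $B(2R)$ with at most $(1+4T)^d$ points, and a $1/2$-net of $B(1)$ for the direction $u$. Apply Lemma D.1(b) with (B.2), (B.3) and a union bound. For all pairs $\theta,\theta'$ in the first net,
$$
\|\Xi(V_\theta-V_{\theta'})\|\lesssim\|\theta-\theta'\|_\phi\sqrt{\frac{d\log T+L}{\lambda T}}\le\|\theta-\theta'\|_\phi.
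$$
We round arbitrary points to the net and use the deterministic bound on $\Xi$ from Step I. This gives
$$
\|(\widehat{\mathbb P}_h-\mathbb P_h)(V_\theta-V_{\theta'})\|_\infty\lesssim\|\theta-\theta'\|_\phi+\frac R{T\sqrt\lambda}\quad\text{for all }\theta,\theta'\in B(2R).\tag{B.5}
$$
The bound is uniform, so it applies to parameters that depend on the data.

**Final bound.** With probability at least $1-\delta$, (B.1), (B.4) and (B.5) hold for all $h$. By (B.1), each sequence of parameters $\theta_h\in\Theta_h$ has a partner sequence $\widehat\theta_h\in\widehat\Theta_h$ with $\|\widehat\theta_h-\theta_h\|_\phi\lesssim\mathcal E_0$, and conversely. The corresponding rewards satisfy
$$
\begin{aligned}
\widehat r_h-r_h={}&Q_{\widehat\theta_h-\theta_h}-\gamma\mathbb P_h\big(V_{\widehat\theta_{h+1}}-V_{\theta_{h+1}}\big)\\
&-\gamma(\widehat{\mathbb P}_h-\mathbb P_h)\big(V_{\widehat\theta_{h+1}}-V_{\theta_{h+1}}\big)-\gamma(\widehat{\mathbb P}_h-\mathbb P_h)V_{\theta_{h+1}}.
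\end{aligned}
$$
Only the first term is present for $h=H$. By (B.2), the first two terms are $O(\mathcal E_0)$. The third is bounded by (B.5) and the fourth by (B.4). Hence $D(r,\widehat r)\lesssim\mathcal E$, which bounds both sides of the Hausdorff distance. ∎

## Appendix C Proof of Theorem 4.1

We build one family of games for each term of (3.3). Each family consists of a base game and alternatives that differ from it at a single step. Lemma D.4 then gives the lower bound. Throughout, $c_1>0$ is a sufficiently small universal constant.

### C.1 Common Construction

Let $e_0,\dots,e_{d-1}$ be the standard basis of $\mathbb R^d$, and write $\theta^{(i)}=e_i^\top\theta$. Both players have actions $\pm1$. Every feature vector has $e_0$-coordinate $1/2$.

For a unit vector $u\perp e_0$, the *passive state* $[u]$ has $\phi([u],a,b)=(e_0+u)/2$ for all actions. Both players act uniformly there, so such a state contributes nothing to $\Sigma_h$. We use the label sets
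$$
\mathcal U_0=\{\pm e_1,\dots,\pm e_{d-1}\},\qquad\mathcal C_1=\Big\{p^{-1/2}\sum_{i\le p}\pm e_i\Big\},\qquad\mathcal C_2=\Big\{p^{-1/2}\sum_{i\le p}\pm e_{p+i}\Big\},
$$
with $p$ chosen below. If two labels coincide, their masses are added. A mass of at least $1/4$ spread uniformly over $\mathcal U_0$ ensures $\Psi_h\succeq I/(16d)\succeq\lambda I$.

We specify a game by its kernels and parameters $\theta_h^*$, and we define its rewards by the Bellman equation.

In C.2 and C.3, the initial law and every transition law equal a fixed distribution $\rho$. This kernel is linear, with $\pi_h=2e_0\rho$. Every feasible reward then satisfies $r_h([u])-r_h([-u])=u^\top\theta_h$. Let $\mathcal U$ be the set of labels in use and $\|v\|_{\mathcal U}=\max_{u\in\mathcal U}|u^\top v|$. For two such games and any $h$,
$$
D(\mathcal R,\mathcal R')\ge\tfrac12\,d_H(\Theta_h,\Theta_h';\|\cdot\|_{\mathcal U}).\tag{C.1}
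$$

We also need a packing. For $p\ge8$, the Varshamov–Gilbert lemma (Tsybakov, 2009, Lemma 2.9) gives a set $\Omega\subseteq\{0,1\}^p$ with pairwise Hamming distances at least $p/8$. It contains $0$ and at least $2^{p/8}$ other points. For $p<8$, take $\Omega=\{0,\mathbf 1\}$. Put $\Omega_\epsilon=\epsilon p^{-1/2}\Omega$. For distinct $x,x'\in\Omega_\epsilon$,
$$
\|x\|\le\epsilon,\qquad\frac{\|x-x'\|_1}{\sqrt p}\ge\frac\epsilon8,\qquad\log\frac{(H-1)(|\Omega|-1)}\delta\gtrsim p+L.\tag{C.2}
$$

### C.2 The Affine Space

Let
$$
p=\min\big\{\lfloor k/2\rfloor,\ \lfloor d/2\rfloor-1,\ \lfloor\log_2(M/24)\rfloor\big\}\asymp k\wedge\log M.
$$
Use the passive states $\mathcal U_0\cup\mathcal C_1\cup\mathcal C_2$ and active states $i\in[p]$ with
$$
\phi(i,a,b)=\tfrac12\big(e_0+ae_i+be_{p+i}+ab\,e_{2p+1}\big).
$$
Then $Smn\le4(2d+3\cdot2^p)\le M$. Give each active state mass $6\sigma$, for a total of at most $1/2$. Spread mass $1/4$ uniformly over $\mathcal U_0$ and the rest uniformly over $\mathcal C_1\cup\mathcal C_2$.

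At state $i$, the mean actions $(x_i,y_i)$ of the QRE solve
$$
x_i=\tanh\Big(\frac\eta2\big(\theta^{(i)}+y_i\theta^{(2p+1)}\big)\Big),\qquad y_i=-\tanh\Big(\frac\eta2\big(\theta^{(p+i)}+x_i\theta^{(2p+1)}\big)\Big).
$$
Set $\epsilon^2=c_1(p+L)/(\sigma T)$, so that $\epsilon\le1/(8\chi)$. For $x\in\Omega_\epsilon$, let
$$
\theta(x)=2\eta^{-1}\sum_{i\le p}\operatorname{artanh}(x_i)\,e_i.
$$
This parameter has mean actions $(x_i,0)$ and norm at most $4\epsilon/\eta\le R/2$. Its affine space and covariance are
$$
\mathcal L(x)=\big\{\theta:\ \theta^{(i)}=2\eta^{-1}\operatorname{artanh}x_i,\ \ \theta^{(p+i)}=-x_i\theta^{(2p+1)}\ \text{ for }i\le p\big\},
$$
$$
\Sigma=\frac{3\sigma}2\sum_{i\le p}\Big[(1-x_i^2)e_ie_i^\top+(e_{p+i}+x_ie_{2p+1})(e_{p+i}+x_ie_{2p+1})^\top\Big].
$$
The $2p$ vectors in this sum have a Gram matrix $\succeq I$. So $\Sigma$ has rank $2p\le k$, and its nonzero eigenvalues are at least $\sigma$. The radius is at least $R/2\ge w$.

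The base game uses $\theta(0)$ at every step. Each alternative uses $\theta(x)$ at one step, for some nonzero $x\in\Omega_\epsilon$. All these games lie in the class.

**Separation.** Any two of the games use distinct vectors $x,x'$ at some step. The point
$$
\theta=\theta(x)+\frac R2\Big(e_{2p+1}-\sum_{i\le p}x_ie_{p+i}\Big)
$$
lies in $\mathcal L(x)\cap B(R)$. Take any $\theta'\in\mathcal L(x')$ and let $\Delta=\theta-\theta'$. Then
$$
|\Delta^{(i)}|\ge\frac2\eta|x_i-x_i'|,\qquad\Delta^{(p+i)}=-\frac R2(x_i-x_i')-x_i'\Delta^{(2p+1)},\qquad|\Delta^{(2p+1)}|\le\|\Delta\|_{\mathcal U}.
$$
Testing against $\mathcal C_1$ gives $\|\Delta\|_{\mathcal U}\ge\epsilon/(4\eta)$. Testing against $\mathcal C_2$ gives $\|\Delta\|_{\mathcal U}\ge R\epsilon/16-\epsilon\|\Delta\|_{\mathcal U}$. By (C.1), the reward sets are at distance $\gtrsim\bar R\epsilon$.

**Information.** We bound KL by the chi-square divergence. The divergence of an alternative from the base game is at most $6\sigma T\|x\|^2\le6c_1(p+L)$. By (C.2) and Lemma D.4, we obtain a lower bound of order
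$$
\bar R\sqrt{\frac{(k\wedge\log M)+L}{\sigma T}}.\tag{C.3}
$$

### C.3 The Radius

If $w\ge R/4$, then $\omega_w(\varepsilon)\le4\varepsilon$, and (C.3) already covers the middle term of (3.3). So assume $\sigma\le1/(64\beta^2)$. Put
$$
\kappa=\frac1{4\beta},\qquad t_0=\sqrt{\frac{R^2-w^2}2}\in[R/2,R],\qquad x_0=\tanh(\eta\kappa t_0)\in[\kappa\eta R/4,\ 1/4].
$$
Use one active state, of mass $2\sigma/\kappa^2\le1/2$, with features
$$
\phi(a,b)=\tfrac12e_0+\Big(\kappa a-\tfrac18(a-x_0)(b-x_0)\Big)e_1-\kappa b\,e_2.
$$
These have norm at most $1$. Spread the remaining mass uniformly over $\mathcal U_0$. Then $Smn\le8d\le M$. At the active state, the mean actions solve
$$
x=\tanh\Big(\eta\big(\kappa-\tfrac18(y-x_0)\big)\theta^{(1)}\Big),\qquad y=\tanh\Big(\eta\kappa\theta^{(2)}+\tfrac\eta8(x-x_0)\theta^{(1)}\Big).
$$
For $0\le\epsilon\le1/(8\chi)$, they equal $(x_0,\ x_0-\kappa\epsilon)$ exactly when
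$$
\theta^{(1)}=\frac{t_0}{1+\epsilon/8},\qquad\theta^{(2)}=\frac{\operatorname{artanh}(x_0-\kappa\epsilon)}{\eta\kappa}.
$$
Let $\theta[\epsilon]$ have these two coordinates and no other nonzero ones. Its covariance is
$$
\Sigma=2\sigma\Big[(1-x_0^2)(1+\epsilon/8)^2e_1e_1^\top+\big(1-(x_0-\kappa\epsilon)^2\big)e_2e_2^\top\Big].
$$
This has rank $2$, with both nonzero eigenvalues at least $\sigma$. Moreover, $\theta[\epsilon]$ is the point of least norm in its affine space.

Since $\kappa\epsilon\le x_0$, we have $0\le\theta^{(1)}\le t_0(1-\epsilon/9)$ and $0\le\theta^{(2)}\le t_0-\epsilon/\eta$. Hence
$$
\|\theta[\epsilon]\|^2\le t_0\big(\theta^{(1)}+\theta^{(2)}\big)\le2t_0^2-R\bar R\epsilon/36.
$$
The feasible set of $\theta[0]$ has radius $w$. That of $\theta[\epsilon]$ has radius $w'\ge(w^2+R\bar R\epsilon/36)^{1/2}$.

Set $\epsilon^2=c_1L/(\sigma T)$. The base game uses $\theta[0]$ at every step, and each of $H$ alternatives uses $\theta[\epsilon]$ at one step. All these games lie in the class.

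**Separation.** The coordinate $\theta^{(3)}$ ranges over $[-w,w]$ on one feasible set and over $[-w',w']$ on the other. We have $\sqrt{w^2+z}-w\ge\frac13\min\{z/w,\sqrt z\}$ for $z>0$. By (C.1), any two reward sets are at distance $\gtrsim\omega_w(\bar R\epsilon)$.

**Information.** The divergence of an alternative from the base game is at most
$$
T\cdot\frac{2\sigma}{\kappa^2}\cdot\frac{\kappa^2\epsilon^2}{1-x_0^2}\le3c_1L.
$$
Lemma D.4 with $K=H$ gives a lower bound of the order of the middle term of (3.3).

### C.4 The Transitions

Let $p=\min\{d-2,\lfloor\log_2(M/24)\rfloor\}\asymp d\wedge\log M$ and $v=e_{d-1}$. Use only the passive states $\mathcal U_0\cup\mathcal C_1$, so that $Smn\le M$. Take $\theta_h^*=0$. Then $\Sigma_h=0$ and $\Theta_h=B(R)$.

Let $\rho$ put mass $2\lambda$ on each point of $\mathcal U_0$ and spread mass $4\lambda p$ uniformly over $\mathcal C_1$. Split the remainder, which is at least $1/2$, equally between $[v]$ and $[-v]$. The matrix $\mathbb E_\rho\phi\phi^\top$ is diagonal, with entries at least $\lambda$. The entries indexed $1,\dots,p$ equal $2\lambda$.

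Set $\epsilon^2=c_1(p+L)/(\lambda T)\le1/4$, and view $\Omega_\epsilon$ as a subset of $\operatorname{span}(e_1,\dots,e_p)$. For $x\in\Omega_\epsilon$, define
$$
\mathbb P^x(\cdot\,|\,[u],a,b)=\rho+\tfrac12(u^\top x)\big(\delta_{[v]}-\delta_{[-v]}\big).
$$
This is a probability kernel. It is linear, with $\pi=2e_0\rho+x(\delta_{[v]}-\delta_{[-v]})$. It preserves $\rho$, because $\rho$ is symmetric.

All games start from $\rho$. The base game uses $\mathbb P^0$ throughout. Each alternative uses $\mathbb P^x$ with $x\ne0$ at one step $h<H$. All these games lie in the class.

**Separation.** We have $V_\theta([u])=(\theta^{(0)}+u^\top\theta)/2$, and $v^\top x=0$ for all $x\in\Omega_\epsilon$. Suppose a game uses $\mathbb P^x$ at step $h<H$, and let $u\in\mathcal C_1$. Every feasible reward satisfies
$$
r_h([u])-r_h([-u])+r_{h+1}([v])-r_{h+1}([-v])=u^\top\theta_h+(1-\gamma u^\top x)\,v^\top\theta_{h+1}.
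$$
The left side is a $4$-Lipschitz function of $r$ in the metric $D$. Its maximum over $\mathcal R$ is $R(2-\gamma u^\top x)$. Two games that use $x\ne x'$ at step $h$ therefore satisfy
$$
D(\mathcal R,\mathcal R')\ge\frac{\gamma R}4\max_{u\in\mathcal C_1}|u^\top(x-x')|\ge\frac{\gamma R\epsilon}{32}.
$$

**Information.** Since $\rho([\pm v])\ge1/4$, the divergence of an alternative from the base game is at most
$$
8T\,\mathbb E_\rho(\phi^\top x)^2=16\lambda T\|x\|^2\le16c_1(p+L).
$$
By (C.2) and Lemma D.4, we obtain a lower bound of the order of the last term of (3.3).

A sum of three terms is at most three times the largest. Choosing the family with the largest lower bound proves the theorem. Without (4.1), we use only C.2 and C.4. ∎

## Appendix D Auxiliary Lemmas

**Lemma D.1 (Pinelis, 1994, Theorems 3.4 and 3.5).** Let $Z_t$ be independent centered random vectors in a Euclidean space, and let $q>0$. Each of the following holds with probability at least $1-2e^{-q}$.

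(a) If $\|Z_t\|\le b$ and $\sum_t\mathbb E\|Z_t\|^2\le v$, then $\|\sum_tZ_t\|\le\sqrt{2vq}+\frac23bq$.

(b) If $\|Z_t\|\le b_t$, then $\|\sum_tZ_t\|\le(2q\sum_tb_t^2)^{1/2}$.

**Lemma D.2 (Tropp, 2012, Theorem 1.1).** Let $Z_1,\dots,Z_N$ be independent symmetric $d\times d$ matrices with $0\preceq Z_t\preceq bI$ and $\mathbb EZ_t\succeq\lambda I$. Then $N^{-1}\sum_tZ_t\succeq(\lambda/2)I$ with probability at least $1-de^{-\lambda N/(8b)}$.

**Lemma D.3 (Vershynin, 2018, Sections 4.2 and 4.4).** The ball $B(R)\subset\mathbb R^d$ has an $\epsilon$-net with at most $(1+2R/\epsilon)^d$ points. The supremum of a seminorm over $B(1)$ is at most twice its maximum over a $1/2$-net.

The last lemma is a standard variant of Fano's inequality.

**Lemma D.4.** Let $\delta\le1/4$ and $K\ge1$. Let games $0,\dots,K$ have data laws $P_j$ and feasible reward sets $\mathcal R_j$ at pairwise distance at least $2\Delta$. Suppose that $\mathrm{KL}(P_j\|P_0)<\frac14\log(K/\delta)$ for all $j$. Then every estimator satisfies $P_j\big(D(\mathcal R_j,\widetilde{\mathcal R})\ge\Delta\big)>\delta$ for some $j$.

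*Proof.* The events $E_j=\{D(\mathcal R_j,\widetilde{\mathcal R})<\Delta\}$ are disjoint. Suppose that $P_j(E_j)\ge1-\delta$ for all $j$. Then $P_0(E_j)\le\delta/K$ for some $j\ge1$. The data processing inequality gives
$$
\mathrm{KL}(P_j\|P_0)\ge(1-\delta)\log(K/\delta)-\log2\ge\tfrac14\log(K/\delta),
$$
which contradicts the hypothesis. ∎
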